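# A Short Proof of an $\mathcal H_\infty$ Criterion for Almost Periodic Piecewise Linear Systems, with a Corrected Constant

Claude

*Autonomous unpublished manuscript*

*Abstract*—In an almost periodic piecewise linear system (APPLS), linear modes follow one another in a fixed cycle, and each switching time is known only up to a window. Martin et al. stated that certain linear matrix inequalities (LMIs) guarantee exponential stability and a weighted $\mathcal H_\infty$ bound for APPLSs with norm-bounded uncertainty. This study gives a short proof, based on one periodic integrating factor, that the same conditions imply exponential stability and an *unweighted* bound. The original bound, with its original constant, follows under a scalar condition that is weaker than one used tacitly in the original proof. For all parameter values that violate this condition, scalar examples show that the original statement is false and that the new constant is its best possible replacement.

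## I. INTRODUCTION

A periodic piecewise linear system runs through finitely many linear modes on a fixed timetable [1]. If the timetable gives only a window for each switch, the result is an almost periodic piecewise linear system (APPLS) [2]. One instance is roll-to-roll peeling of a patterned web, where the order of the material sections is known but their positions are subject to error [3], [4].

Stability conditions for APPLSs were obtained in [2] and extended to norm-bounded modeling uncertainty in [3]. Finite-time $\mathcal H_\infty$ control is treated in [5]. For the infinite horizon, Martin et al. [4, Theorem 1] gave a linear matrix inequality (LMI) criterion for an exponentially weighted gain bound of the type used in [1], [6]. Their proof expands a discontinuous Lyapunov function over all past periods and segments, introduces twenty auxiliary exponents, estimates thirteen of them, and integrates a second time. The stability assertion is taken from [2], [3]. No other proof of that theorem is known to the author.

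This study replaces the expansion with a single differential inequality. The Lyapunov function is multiplied by a periodic scalar that cancels its upward jumps and makes its decay rate constant. Stability and an unweighted gain bound are then read off directly. The device is not new. It is a scalar Floquet factor, and related rescalings are used for time-varying systems [7] and for hybrid systems with dwell-time clocks [8]. The closest construction is that of Ahmed, Bachmann, and Trenn [9, Sec. V], who turn a Lyapunov function that may increase into a decreasing one in the setting of input-to-state stability. Unweighted gain bounds are also known for other switched systems [10]. The contribution here is the application of this device to the criterion of [4], and the constant that results.

One qualification is unavoidable: **the constant in [4, Theorem 1] is incorrect for some parameter values.** In the notation of Section III, the proof in [4] uses $\lambda_{\min}\le 2\lambda^*$, which does not follow from its hypotheses. Theorem 1 below keeps those hypotheses and recovers the original conclusion whenever the weaker condition in Eq. (9) holds. Section IV gives a counterexample for all remaining values of the four parameters that determine the constant.

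**Notation:** The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\operatorname{sym}(\Omega)=\Omega+\Omega^\top$. Matrix inequalities refer to the semidefinite order, and $*$ marks a block determined by symmetry. Differential relations hold almost everywhere.

## II. PROBLEM FORMULATION

### A. The uncertain APPLS model

While mode $i\in\{1,\dots,S\}$ is active, the system obeys

$$\begin{aligned}\dot x&=(A_i+F_i\Delta(t)G_i)x+B_iu+B_{w_i}w,\\ z&=C_ix+D_iu.\end{aligned}\tag{1}$$

Here $u$ is the control, $z$ is the output, and the disturbance $w$ has finite energy. The uncertainty $\Delta$ is measurable with $\|\Delta(t)\|\le1$, and the state $x$ is locally absolutely continuous.

The period is $T>0$. Measured from the start of each period, the switch from mode $i$ to mode $i+1$ occurs at an unknown time between $\underline t_i$ and $\overline t_i$, where mode $S+1$ means mode 1 and

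$$0=\overline t_0\le\underline t_1\le\overline t_1\le\dots\le\underline t_S\le\overline t_S=T.$$

Each period therefore consists of $2S$ *segments*, which are given a single index $k$.

| Segment $k$ | Times modulo $T$ | Possible modes $\mathcal I_k$ | Subscript in [4] |
|---|---|---|---|
| $2i-1$ | $[\overline t_{i-1},\underline t_i)$ | $\{i\}$ | $i$ |
| $2i$ | $[\underline t_i,\overline t_i)$ | $\{i,i+1\}$ | $i,i+1$ |

The length of segment $k$ is $h_k\ge0$, and segment indices are read modulo $2S$.

### B. The switched controller

As in [3], [4], one feedback gain is assigned to each segment:

$$u(t)=K_kx(t)\quad\text{for }t\text{ in segment }k.\tag{2}$$

## III. PERFORMANCE ANALYSIS

Definition 1 and the hypotheses of Theorem 1 are those of [4], written with the segment index. Equations (1)–(6) carry the same numbers as their counterparts there.

**Definition 1:** Given $\lambda,b>0$, the closed loop has weighted $\mathcal H_\infty$ performance $\gamma>0$ if it is exponentially stable for $w=0$ and, whenever $x(0)=0$,

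$$\int_0^\infty e^{-\lambda t}\|z\|^2\,dt\le b\gamma^2\int_0^\infty\|w\|^2\,dt.\tag{3}$$

**Theorem 1:** Suppose that the matrices $Q_k>0$, $Y_k$ and the scalars $\gamma>0$, $\lambda^*>0$, $\lambda_k\in\mathbb R$, $\mu_k\ge1$, $\alpha_{k,i}\ge0$ satisfy, for all $k$ and all $i\in\mathcal I_k$,

$$\begin{bmatrix}\Phi_{k,i}&*&*\\ C_iQ_k+D_iY_k&-\gamma^2I&*\\ G_iQ_k&0&-\alpha_{k,i}I\end{bmatrix}\le0,\tag{4}$$

$$Q_{k-1}\le\mu_kQ_k,\tag{5}$$

$$\sum_{k=1}^{2S}(\lambda_kh_k-\ln\mu_k)\ge2\lambda^*T,\tag{6}$$

where

$$\Phi_{k,i}=\operatorname{sym}(A_iQ_k+B_iY_k)+\lambda_kQ_k+B_{w_i}B_{w_i}^\top+\alpha_{k,i}F_iF_i^\top.$$

Put $K_k=Y_kQ_k^{-1}$, $\lambda_{\min}=\min_k\lambda_k$, $\lambda_{\max}=\max_k\lambda_k$, and

$$\kappa=e^{(\lambda_{\max}-2\lambda^*)T},\qquad b_0=\frac{\lambda_{\max}}{2\lambda^*}\,e^{(2\lambda^*+\lambda_{\max}-2\lambda_{\min})T}.\tag{7}$$

Then the following hold for Eqs. (1) and (2), uniformly over the admissible switching times and uncertainties.

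(a) For $w=0$, the closed loop is exponentially stable with rate $\lambda^*$.

(b) For $x(0)=0$,

$$\int_0^\infty\|z\|^2\,dt\le\kappa\gamma^2\int_0^\infty\|w\|^2\,dt.\tag{8}$$

(c) The closed loop has weighted $\mathcal H_\infty$ performance $\gamma$ with $\lambda=\lambda_{\max}$ and $b=\max\{b_0,\kappa\}$. This $b$ equals $b_0$, the constant of [4], if and only if

$$\lambda_{\min}\le2\lambda^*+\frac1{2T}\ln\frac{\lambda_{\max}}{2\lambda^*}.\tag{9}$$

**Proof:** The proof is given in the Appendix. It rescales the Lyapunov function of [3], [4],

$$V(t)=x(t)^\top Q_k^{-1}x(t)\quad\text{for }t\text{ in segment }k.\tag{10}$$

**Remark 1:** Equation (6) implies $\lambda_{\max}\ge2\lambda^*$, so Eq. (9) holds whenever $\lambda_{\min}\le2\lambda^*$. The latter inequality is needed in the last steps of [4, Eqs. (33) and (34)], where a multiplier of $2\lambda^*-\lambda_{\min}$ is replaced by its upper bound. Theorem 1 thus covers every case reached by that argument.

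**Remark 2:** The lists that define $\lambda_{\min}$ and $\lambda_{\max}$ in [4] stop just before the rate of the final window, written $\lambda_{S,S+1}$ there. The estimates in [4, Eqs. (32)–(34)] apply both bounds to this rate as well, so it is included here. The counterexamples in Section IV are valid under either reading.

**Remark 3:** The weight in Eq. (3) is used in [4] to accommodate the jumps of $V$. Part (b) shows that the same hypotheses allow it to be removed.

## IV. CASE STUDY: SCALAR SYSTEMS

This section shows that the correction in Theorem 1(c) is necessary. It is not used in the proof of Theorem 1. Both examples have a scalar state, $S=2$ identical modes, $F_i=G_i=0$, and $\gamma=\alpha_{k,i}=1$. Equation (4) then reduces to

$$\Phi_{k,i}+(C_iQ_k+D_iY_k)^2\le0.\tag{11}$$

### A. A counterexample to the original constant

Consider $\dot x=-2x+w$, $z=x$, with $T=8$, $\lambda^*=1/2$, and

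$$h_k=2,\quad Q_k=1,\quad Y_k=0,\quad\lambda_k=2,\quad\mu_k=e^2\qquad(k=1,\dots,4).$$

Here $\Phi_{k,i}=-1$, so Eq. (11) holds. Equation (5) is clear, and Eq. (6) holds with equality. The input $w=e^{-2t}$ produces $z=te^{-2t}$, and the two integrals in Eq. (3), with $\lambda=2$, are $1/108$ and $1/4$. Hence Eq. (3) requires $b\ge1/27$, whereas $b_0=2e^{-8}<10^{-3}$.

### B. Sharpness of the new constant

**Proposition 1:** Fix $T>0$, $\lambda_{\max}>2\lambda^*>0$, $\lambda_{\min}\le\lambda_{\max}$, and $0<b<\kappa$. There is a system that satisfies the hypotheses of Theorem 1 with these values and violates Eq. (3) with $\lambda=\lambda_{\max}$.

**Proof:** Take $h_1=\varepsilon$ and $h_2=h_3=h_4=(T-\varepsilon)/3$, and put $q=\kappa e^{-(\lambda_{\max}-\lambda_{\min})\varepsilon}$. Choose $\varepsilon\in(0,T)$ so small that $q>1$ and $qe^{-\lambda_{\max}\varepsilon}>b$. For $\beta>0$, consider

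$$\dot x=u_1+\beta w,\qquad z=u_2,$$

and set $a=(\lambda_{\max}+\beta^2/q)/2$ and $d=(\lambda_{\max}+\beta^2+\beta^4)/2$. Let $Y_k=K_kQ_k$, where

$$\begin{aligned}&Q_1=q,&&\lambda_1=\lambda_{\min},&&K_1=[-a,\ 0]^\top,\\ &Q_k=1,&&\lambda_k=\lambda_{\max},&&K_k=[-d,\ \beta^2]^\top\quad(k=2,3,4).\end{aligned}$$

The left side of Eq. (11) equals $(\lambda_{\min}-\lambda_{\max})q\le0$ for $k=1$ and vanishes otherwise. With $\mu_2=q$ and all other $\mu_k=1$, Eq. (5) holds and Eq. (6) is an equality.

Apply $w=e^{-a(\varepsilon-t)}$ on $[0,\varepsilon)$ and $w=0$ afterwards. This input has energy $E=(1-e^{-2a\varepsilon})/(2a)$ and gives $x(\varepsilon)=\beta E$. On $[\varepsilon,T)$ the output is $z=\beta^3Ee^{-d(t-\varepsilon)}$. Therefore

$$\frac1E\int_\varepsilon^Te^{-\lambda_{\max}t}z^2\,dt=e^{-\lambda_{\max}\varepsilon}\cdot\beta^2E\cdot\frac{\beta^4\left(1-e^{-(2d+\lambda_{\max})(T-\varepsilon)}\right)}{2d+\lambda_{\max}}.$$

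As $\beta\to\infty$, the second factor tends to $q$ and the third to 1. The ratio thus exceeds $b$ for large $\beta$. □

### C. Discussion

Consider any values of $(T,\lambda^*,\lambda_{\min},\lambda_{\max})$ compatible with Eq. (6). If Eq. (9) holds, Theorem 1(c) is the statement of [4]. If it fails, then $b_0<\kappa$ and $\lambda_{\max}\ge\lambda_{\min}>2\lambda^*$, so Proposition 1 with $b=b_0$ gives a counterexample. Hence Eq. (9) describes exactly the values for which the original statement holds for all systems.

Equation (9) is automatic if every $\mu_k=1$, as in the experiments of [4], and $\lambda^*$ is the largest value allowed by Eq. (6). In that case $2\lambda^*$ is a weighted average of the $\lambda_k$.

## V. CONCLUSION

Under the conditions of [4], a periodic integrating factor reduces the stability and $\mathcal H_\infty$ analysis of uncertain APPLSs to one differential inequality. The resulting bound needs no exponential weight. It implies the original bound when Eq. (9) holds and supplies the optimal replacement constant otherwise. Since $\kappa\gamma^2$ bounds the squared $\mathcal L_2$ gain, future work could use it as the objective in controller synthesis.

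## APPENDIX

**Proof of Theorem 1:** Increasing $\lambda^*$ only strengthens (a) and (b), so for these two parts assume that Eq. (6) is an equality.

First, Eq. (4) is turned into a dissipation inequality by the usual completion of squares [11]. On segment $k$, with mode $i$ active, put $p=Q_k^{-1}x$ and $v=F_i^\top p$. Then $Q_kp=x$, $Y_kp=u$, and $\dot V=2p^\top\dot x$. Evaluating the quadratic form in Eq. (4) at the vector $(p,\ \gamma^{-2}z,\ \Delta^\top v)$ and using Eq. (1) gives

$$\dot V+\lambda_kV+\gamma^{-2}\|z\|^2-\|w\|^2+\|w-B_{w_i}^\top p\|^2+\alpha_{k,i}\left(\|v\|^2-\|\Delta^\top v\|^2\right)\le0.$$

The last two terms are nonnegative, so

$$\dot V+\lambda_kV\le\|w\|^2-\gamma^{-2}\|z\|^2.\tag{12}$$

The function $V$ is absolutely continuous on each segment, including across a change of mode. On entry to segment $k$ it grows by a factor of at most $\mu_k$, since Eq. (5) is equivalent to $Q_k^{-1}\le\mu_kQ_{k-1}^{-1}$. A segment of length zero is regarded as entered and left at the same instant.

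Next, let $\rho>0$ be a right-continuous function that solves $\dot\rho=(\lambda_k-2\lambda^*)\rho$ on segment $k$ and is divided by $\mu_k$ on entry to segment $k$. Equality in Eq. (6) says that $\rho$ has period $T$. It never jumps upward, and its logarithmic derivative is at most $\lambda_{\max}-2\lambda^*\ge0$. Hence $\rho(t)\le\kappa\rho(s)$ for $s\le t\le s+T$, and by periodicity for all $s,t\ge0$. Scaling $\rho$ so that its infimum is 1 gives

$$1\le\rho\le\kappa.\tag{13}$$

The product $W=\rho V$ therefore never jumps upward and, by Eqs. (12) and (13), satisfies

$$\dot W+2\lambda^*W=\rho\,(\dot V+\lambda_kV)\le\kappa\|w\|^2-\gamma^{-2}\|z\|^2.\tag{14}$$

If $w=0$, then $e^{2\lambda^*t}W(t)$ is nonincreasing, so $V(t)\le\kappa e^{-2\lambda^*(t-s)}V(s)$ for $t\ge s$. As there are finitely many matrices $Q_k>0$, this proves (a). If $x(0)=0$, integrating Eq. (14) gives

$$0\le W(t)\le\kappa\int_0^t\|w\|^2\,ds-\gamma^{-2}\int_0^t\|z\|^2\,ds,$$

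and letting $t\to\infty$ proves (b).

Finally, return to the given $\lambda^*$. Since $\lambda_{\max}\ge2\lambda^*>0$, the weight $e^{-\lambda_{\max}t}$ is at most 1, so Eq. (8) implies Eq. (3) for every $b\ge\kappa$. By Eq. (7),

$$\frac{b_0}{\kappa}=\frac{\lambda_{\max}}{2\lambda^*}\,e^{2(2\lambda^*-\lambda_{\min})T},$$

which is at least 1 exactly when Eq. (9) holds. This proves (c). □
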